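# DECENTRALIZATION OF DECISION MAKING AMONG MANY SMALL UNITS

Claude

*Autonomous unpublished manuscript*

## THE NUMBER OF ROUNDS OF PRICE AND QUANTITY DIRECTIVES NEEDED TO SOLVE A BLOCK-STRUCTURED LINEAR PROGRAMME EXACTLY

Résumé. — *On étudie la résolution exacte d'un programme linéaire formé de N blocs de taille au plus n, liés par k variables ou contraintes, lorsque les blocs ne communiquent que leurs réponses optimales à des directives. On construit des programmes à coefficients très longs, avec n et k polylogarithmiques en N, pour lesquels toute méthode, même aléatoire, exige N tours si elle envoie un nombre polynomial de directives par tour. Inversement, si les sous-problèmes ont des optima finis et si les calculs du centre ne sont pas comptés,* $(n+k+\log N)^{O(k)}$ *tours de directives individuelles suffisent, quelles que soient les données réelles.*

Kronsjö [1] closes his account of double decomposition with a prospect. A programme with few links and a very large number $N$ of small blocks might be given to $N$ computers, one for each block, under a primal and a dual master. The usefulness of such a network depends upon the number of rounds of messages, for which he gives no estimate.

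This investigation determines when that number can be kept far below $N$. It is supposed that the optimum is wanted exactly, that the blocks disclose only their optimal responses, and that the masters' own computations are free. Let $n$ bound the size of a block and let $k$ be the number of links. It will be shown:

i) that there are programmes, with $n$ and $k$ polylogarithmic in $N$, on which *every method needs $N$ rounds*. The method may randomize, may send each block polynomially many individual directives in a round, and may use convex penalties in place of prices or quantities. One computer visiting the blocks in turn solves these programmes equally fast (cf. section 2);

ii) that every programme with finite block optima can be solved exactly in $(n+k+\log N)^{O(k)}$ rounds of individual directives, *whatever its real coefficients*. With only one kind of link, directives common to all blocks suffice. With both kinds they suffice at the cost of a factor $2^{O(nk)}$ (cf. section 4);

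iii) that the exponent must be proportional to $k$. In particular, for blocks of size $\log^4N$, a bound of $N^{o(1)}$ rounds holds *if and only if* $k=o(\log N/\log\log N)$ (cf. section 5).

Two kinds of upper bound were available. With one kind of link and at most $b$ linear pieces to a block, the multicut method of Birge and Louveaux [2] needs $O(Nb)$ rounds. Cutting-plane methods, applied to both kinds of link by Cox [3], need a number of rounds polynomial in $k$ and proportional to the number of digits required. One family in i) has polylogarithmic $b$ and requires $O(N\log^2N)$ digits. On it both bounds are therefore attained, within powers of $\log N$.

Earlier lower bounds concern approximate Dantzig–Wolfe methods [4], parallel convex minimization [5], and exact solution with an unrestricted oracle [6]. In them the dimension, or the description of a single hidden object, is at least as large as the number of rounds obtained. In i) both are polylogarithmic in that number.

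The recursion in ii) descends from Megiddo's multidimensional search [7]. Cslovjecsek, Eisenbrand, Hunkenschröder, Rohwedder and Weismantel [8] use that search to solve programmes with a fixed number of joining constraints in parallel. They follow the comparisons made inside the blocks' own algorithms, which the masters here cannot see.

## 0. THE PROBLEM

In the extended form of [1], with a block-diagonal common subproblem, the programme is

$$
(1)\qquad
\begin{aligned}
\operatorname{Min}\Big\{\ &\bar s a+\sum_g B_gy_g+Cz\ \Big|\\
&a+\sum_gK_gy_g+Lz\ge P,\\
&D_gy_g+M_gz\ge Q_g\qquad(g=1,\dots,N),\\
&a\ge0,\quad y_g\ge0,\quad 0\le z\le\bar z\ \Big\}.
\end{aligned}
$$

The *links* are the joining activities $z$ and the joining constraints, which have right-hand side $P$. Their total number is $k\ge1$. The *size* of block $g$ is the number of rows plus columns of $D_g$, and is at most $n$. We take $N\ge2$. Logarithms are to base 2 and $\|\cdot\|$ is the maximum norm.

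Put $Z=\{0\le z\le\bar z\}$, $S=\{0\le s\le\bar s\}$ and

$$
(2)\qquad \varphi_g(z,s)=\operatorname{Min}\{(B_g-sK_g)y\mid D_gy\ge Q_g-M_gz,\ y\ge0\}.
$$

This function is assumed finite on $Z\times S$, as the extension in section 2 of [1] ensures. It is convex in $z$ and concave in $s$. The value of (1) is $\operatorname{Min}_Z\operatorname{Max}_S\Phi$, where

$$\Phi(z,s)=Cz+s(P-Lz)+\sum_g\varphi_g(z,s).$$

The masters know $C,L,P,\bar s,\bar z$ and the dimensions of the blocks. A *directive* to a block is a pair $(z',s')\in Z\times S$. The block chooses any basis of (2) that is both primal and dual feasible, with solutions $y,u$. It replies with their net effects, a *column* and a *row*:

$$U(s)=(B_g-sK_g)y\ \ge\varphi_g(z',s),\qquad V(z)=u(Q_g-M_gz)\ \le\varphi_g(z,s').$$

Both inequalities are equalities at $(z',s')$.

In one *round* each block receives a directive and replies. The round is *common* if all receive the same directive. The replies in a common round $i$, added to the known terms of $\Phi$, give a column $U^i$ and a row $V^i$ of $\Phi$. The primal and dual masters then have the values

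$$
(3)\qquad f=\operatorname*{Max}_{s\in S}\ \min_iU^i(s),\qquad h=\operatorname*{Min}_{z\in Z}\ \max_iV^i(z).
$$

Their optimal weights combine the blocks' proposals into primal and dual feasible solutions of (1) with these values (cf. [1], section 3). The programme is solved exactly when $f=h$.

## 1. CONVEX FUNCTIONS WITH A SHORT DESCRIPTION AND MANY CORNERS

Let $q\ge1$ be an integer. A *lock* consists of:

- a convex piecewise linear function $p$ on $\mathbb R^c$;
- a number $0<\gamma\le1$;
- a set $\Sigma\subset[-1,1]^c$ of at least $2^q$ *keys*, at mutual distances at least $\gamma$;
- an affine function $p_\sigma$ for each key $\sigma$.

The functions $p$ and $p_\sigma$ must have Lipschitz constant at most 2, and must satisfy

$$
(1)\qquad 0\le p(\sigma)=p_\sigma(\sigma)\le2,\qquad p(w)-p_\sigma(w)\ge\gamma\|w-\sigma\|.
$$

It follows that

$$
(2)\qquad |p(w)|,\ |p_\sigma(w)|\le4+2\|w\|.
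$$

**A lock in one variable.** This uses the folding device of Ben-Tal and Nemirovski, in the form that Yarotsky gave it for the parabola [9]. Define

$$p^{1}(w)=|w|,\qquad p^{j+1}(w)=|w|+\tfrac14\,p^{j}(2|w|-1).$$

By induction, $p^j$ is even and convex, and its corners are the multiples of $2^{1-j}$ in $(-1,1)$. Its slope rises by $2^{2-j}$ at each corner, and its extreme slopes are $\pm(2-2^{1-j})$. Indeed, $y\mapsto y+\frac14p^j(2y-1)$ is then convex and increasing, with slope $2^{-j}$ at $y=0$ and with the rises of $p^j$ halved. Also $0\le p^j\le4/3$ on $[-1,1]$.

Take $p=p^{q+1}$, its corners as keys, and $\gamma=2^{-q}$. Let $p_\sigma$ touch $p$ at $\sigma$ with the mean of the two adjacent slopes. Then (1) holds. The monotonicity just noted gives

$$
(3)\qquad p(w)=\operatorname{Min}\Big\{\sum_{i=0}^q4^{-i}y_i\ \Big|\ y_0\ge\pm w,\ \ y_i\ge\pm(2y_{i-1}-1)\ \ (1\le i\le q)\Big\},
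$$

a programme with $q+1$ variables and $2q+2$ rows.

**A lock with few pieces.** Take $c=q$, $\Sigma=\{-1,1\}^q$, $\gamma=1/(2q)$ and

$$p(w)=\max(1,\|w\|),\qquad p_\sigma(w)=\frac12+\frac1{2q}\sum_i\sigma_iw_i.$$

Then $p-p_\sigma=\frac12(p-1)+\frac1{2q}\sum_i(p-\sigma_iw_i)$, and every term is nonnegative. Since $(p-1)+(p-\sigma_iw_i)\ge|w_i-\sigma_i|$, condition (1) holds. This function has $2q+1$ pieces.

## 2. PROGRAMMES WHOSE BLOCKS MUST BE CONSULTED ONE AFTER ANOTHER

The programmes of this section have joining activities only, so that $\varphi_g=\varphi_g(z)$. These functions will be finite on all of $\mathbb R^k$.

The masters are here given greater powers. A *general directive* is a closed proper convex function $\psi$ with $\psi(z)/\|z\|\to\infty$ as $\|z\|\to\infty$. The block returns the minimizer of $\varphi_g+\psi$ of least Euclidean norm, with the value and the whole subdifferential of $\varphi_g$ there. The indicator of a point imposes quantities. A linear function on a box charges prices for a private copy of $z$. A positive definite quadratic gives the subproblem of an augmented Lagrangian method.

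Ordinary replies are covered as well. Each linear piece of $\varphi_g$ adjacent to $z$ is the row of a basis optimal at $z$. A block may thus always return the lexicographically first such piece, which the value and subdifferential determine.

**Theorem.** *Let $W\ge1$ and $q=\lceil\log(10N^2W)\rceil$. There is a distribution over programmes with $N$ blocks which has the following property. Any randomized method that uses fewer than $N$ rounds, and sends at most $W$ general directives to each block in a round, finds the sign of the optimal value with probability at most $3/5$.*

*The programmes may be chosen in either of two ways:*

a) *with $k$ links and blocks of size at most $k\beta(3q+2k+5)$, for any integers $k\ge1$, $\beta\ge2$ with $\beta^k\ge N$;*

b) *with at most $q^2$ links, each $\varphi_g$ being a maximum of $O(q^4)$ affine functions. The coefficients and the nonzero optimal value are then rational numbers of $O(Nq^2)$ binary digits.*

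Passing to the dual programmes gives the same result with joining constraints only.

**Proof**

Each block will conceal one affine function behind a few locks. These affine functions will add up to a constant, which is the optimal value.

THE ARRANGEMENT OF THE LOCKS.

Fix a lock and integers $e,\beta$ with $\beta^e\ge N$. Divide $z\in\mathbb R^{ce}$ into groups $[z]_0,\dots,[z]_{e-1}$ of $c$ coordinates. For $1\le t<N$ let $\beta^{\kappa(t)}$ be the largest power of $\beta$ dividing $t$, and put

$$\pi(t)=t-\beta^{\kappa(t)}.$$

For $\beta=2$ this is the indexing of Fenwick's tree [10]. Every integer strictly between $\pi(t)$ and $t$ has a smaller value of $\kappa$ than $t$.

The *chain* of block $g$ consists of the positive members of the sequence $g-1,\ \pi(g-1),\ \pi(\pi(g-1)),\dots$, written as $t_1<\dots<t_j$. With $t_0=0$ we have $\pi(t_a)=t_{a-1}$. The length $j$ is the sum of the digits of $g-1$ in base $\beta$, so $j\le e(\beta-1)$. Let $\nu_t$ be the number of chains that contain $t$. Then $1\le\nu_t\le N$.

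THE BLOCKS.

Draw keys $\sigma_1,\dots,\sigma_{N-1}$ and a sign $\chi=\pm1$, uniformly and independently. Put

$$\eta=\frac{\gamma^2}8,\qquad\rho=\frac{\eta}{100N},\qquad \mu_1=1,\qquad\mu_{t+1}=\rho^{\,1+t-\pi(t)}\mu_t,\qquad\lambda_t=\rho^t\mu_t.$$

Let $z^0=0$, and obtain $z^t$ from $z^{t-1}$ by adding $\rho^t\sigma_t$ to group $\kappa(t)$. Thus

$$
(1)\qquad\|z^u-z^t\|\le2\rho^{t+1}\qquad(u\ge t).
$$

For $1\le t<N$ define

$$w_t(z)=\rho^{-t}[z-z^{\pi(t)}]_{\kappa(t)}=\rho^{-t}[z-z^{t-1}]_{\kappa(t)},\qquad\omega_t(z)=\rho^{-\pi(t)}\|z-z^{\pi(t)}\|,$$

$$H_t=\lambda_t\big(p(w_t)+\omega_t\big),\qquad A_t=\lambda_t\big(p_{\sigma_t}(w_t)+\eta\big).$$

The function $H_t$ is convex and depends only upon keys of index at most $\pi(t)$. The function $A_t$ is affine and depends only upon keys of index at most $t$.

Put $E_g=-\nu_gA_g$ for $g<N$, and $E_N=\chi\lambda_N$. For block $g$, with chain $t_1<\dots<t_j$, let

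$$
(2)\qquad
\begin{aligned}
F_{g,a}&=A_{t_1}+\dots+A_{t_{a-1}}+H_{t_a}\qquad(1\le a\le j),\\
F_{g,j+1}&=A_{t_1}+\dots+A_{t_j}+E_g,\\
\varphi_g&=\max(F_{g,1},\dots,F_{g,j+1}).
\end{aligned}
$$

The programme is to minimize $\sum_g\varphi_g$ over $\|z\|\le1$. A translation brings it to the form 0-(1).

COMPARISON OF THE TERMS OF A BLOCK.

Let $t=t_a$. By (1), $\|z-z^u\|\le\rho^{\pi(t)}(1+\omega_t)$ for every $u\ge\pi(t)$. For $t'>t$ we also have $\mu_{t'}\rho^{\pi(t)}\le\rho\lambda_t$ and $\lambda_{t'}\le\rho\lambda_t$. Hence

$$\lambda_{t'}\|w_{t'}\|\le\rho\lambda_t(1+\omega_t).$$

The same bound holds for $\lambda_{t'}\omega_{t'}$ when $t'$ is a later member of the chain, since then $t\le\pi(t')<t'$.

By 1-(2), every $A_{t'}$ with $t'>t$, every later $H_{t'}$ of the chain, and $E_N$ are therefore at most $7\rho\lambda_t(1+\omega_t)$ in absolute value. For $a'>a$ the difference $F_{g,a}-F_{g,a'}$ consists of $H_t-A_t$ and at most $2N$ such terms, counted with multiplicity. Thus, for all $z$,

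$$
(3)\qquad F_{g,a}-F_{g,a'}=\lambda_t\big(p(w_t)-p_{\sigma_t}(w_t)+\omega_t-\eta+\xi\big),\qquad|\xi|\le\tfrac\eta4(1+\omega_t).
$$

*A wrong key shows nothing further.* Suppose that

$$
(4)\qquad\|w_t(z)-\sigma_t\|\ge\gamma/2.
$$

By 1-(1) the bracket in (3) is at least $3\eta+\omega_t-\frac\eta4(1+\omega_t)>0$. Therefore $\varphi_g=\max(F_{g,1},\dots,F_{g,a})$ in a neighbourhood of $z$.

*The right keys show the last term.* Let $z=z^u$ with $u\ge g-1$. For each $t$ in the chain, (1) gives $\|w_t-\sigma_t\|\le2\rho$ and $\omega_t\le2\rho$. The bracket in (3) is then at most $10\rho-\eta+\eta/2<0$. Therefore $\varphi_g=F_{g,j+1}$ in a neighbourhood of $z^u$.

THE OPTIMAL VALUE.

Add the last terms of all the blocks. Each $A_t$ occurs $\nu_t$ times through the chains and is cancelled by $E_t$, so the sum is the constant $\chi\lambda_N$. Hence $\sum_g\varphi_g\ge\chi\lambda_N$ everywhere, with equality at the feasible point $z^{N-1}$. The sign of the optimal value is $\chi$.

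ONE KEY IS LEARNT IN EACH ROUND.

As is usual for parallel lower bounds [5], we compare the true run with a fictitious one. Fix the random choices of the method. In round $i\le N-1$ of the fictitious run, the blocks $g\le i$ reply truthfully. A block $g>i$ takes the first member $t_a\ge i$ of its chain, which exists because $t_j=g-1$. It replies as if its function were $\max(F_{g,1},\dots,F_{g,a})$.

The truthful functions depend only upon $\sigma_1,\dots,\sigma_i$. The truncated functions depend only upon $\sigma_1,\dots,\sigma_{i-1}$, because $t_{a-1}<i$. By induction, the directives of round $i$ also depend only upon $\sigma_1,\dots,\sigma_{i-1}$.

The same is then true of each point $z$ returned by a block $g>i$, and of $w_{t_a}(z)$. The key $\sigma_{t_a}$ is independent of these, and at most one key lies at distance less than $\gamma/2$ from $w_{t_a}(z)$. So (4) fails for this reply with probability at most $2^{-q}$.

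There are at most $N^2W$ replies. With probability at least $9/10$, condition (4) therefore holds for all the truncated ones.

In that event the two runs coincide. The true function is nowhere below the truncated one, and equals it near the returned point. That point thus minimizes $\varphi_g+\psi$, and every other minimizer is also a minimizer for the truncated function. It is consequently the minimizer of least norm, and has the same value and subdifferential.

The fictitious run is independent of $\chi$. The true run therefore finds $\chi$ with probability at most $1/2+1/10$.

THE SIZES.

For a), take the lock in one variable and $e=k$. Write $\varphi_g$ as the least $v$ with $v\ge F_{g,a}$ for all $a$. Each member of the chain requires the programme 1-(3), one variable and $2k$ rows for $\omega_t$, and one row for $v$. This makes $3q+2k+5$ rows and columns. The last term, and the splitting of $v$ into two nonnegative variables, add three. As $j\le k(\beta-1)$, the stated bound follows.

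For b), take the lock with few pieces, $\beta=2$ and $e=\lceil\log N\rceil\le q$. Then $k=eq$, and $\varphi_g$ is a maximum of at most $2ke(2q+1)+1$ affine functions. Since $\sum_{t<N}(t-\pi(t))\le eN$, no power of $\rho$ beyond $O(eN)$ occurs. Finally, $1/\rho$ is an integer of $O(q)$ digits. This completes the proof.

NOTE. A single computer solves these programmes with $N$ directives in all. Knowing $\sigma_1,\dots,\sigma_{g-1}$, it sends $z^{g-1}$ to block $g$ and receives $F_{g,j+1}$. From this it reads $\sigma_g$, or $\chi$ if $g=N$. The other $N-1$ computers cannot save even one round in finding the optimal value.

## 3. ANTICIPATING THE HYPERPLANES OF A BLOCK WITH UNKNOWN COEFFICIENTS

We turn to upper bounds. A block may have exponentially many bases, but it has few coefficients. This limits how often it can surprise the masters.

Let $\Gamma_1(\theta,x),\dots,\Gamma_r(\theta,x)$ be known real polynomials, affine in $x$ and of degree at most $\delta\ge1$ in $\theta\in\mathbb R^m$. A *wall* of $\theta$ is the zero set of a function $\Gamma_a(\theta,\cdot)$ that is not identically zero.

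**Lemma A.** *There is a rule, not involving $\theta$, which keeps a list of at most $r(r\delta)^m$ hyperplanes and revises it whenever it is supplied with a point lying on none of them. If all the points supplied lie on walls of one $\theta$, at most $m$ points can be supplied. Each listed hyperplane involves only those coordinates of $x$ which occur in one of the $\Gamma_a$.*

**Proof.** Keep a finite collection of irreducible varieties in $\mathbb C^m$, initially $\mathbb C^m$ alone. For a member $Y$ and an index $a$, let $E(Y,a)$ be the set of real $x$ such that $\Gamma_a(\cdot,x)$ vanishes on $Y$. This is an affine subspace, possibly empty. Call the pair *proper* if it is not the whole space.

For each proper pair with $E(Y,a)$ nonempty, list one hyperplane containing $E(Y,a)$. Its equation may be taken to be the real or imaginary part of $\Gamma_a(\theta',\cdot)$ for a suitable $\theta'\in Y$.

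When $x$ is supplied, replace the collection by the components of all the sets $Y\cap\{\Gamma_a(\cdot,x)=0\}$, over the proper pairs. Since $x\notin E(Y,a)$, the polynomial does not vanish on $Y$. The components thus have dimension $\dim Y-1$. By Bézout's inequality [11] their degrees add up to at most $\delta\deg Y$.

After $i$ points the members have dimension $m-i$ and total degree at most $(r\delta)^i$. This bounds the length of the list, and shows that the collection would be empty after $m+1$ points.

But $\theta$ always belongs to some member. Indeed, if $\theta\in Y$ and $x$ lies on its wall number $a$, then $(Y,a)$ is proper and $\Gamma_a(\theta,x)=0$. The lemma follows.

THE FAMILIES TO BE USED.

Let $\theta$ consist of the $m\le(n+k+1)^2$ coefficients of a block. There are at most $2^n$ possible bases. If $\Delta$ denotes the determinant of a basis, Cramer's rule provides two kinds of family, with $r\le n2^n$ and $\delta\le n+1$.

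i) *The boundary family*, in $x=(z,s)$. It consists of the basic variables and the reduced costs of all bases, multiplied by $\Delta$. Each member involves $z$ only or $s$ only.

ii) *The reply family* at a fixed $s_0$, in $x=(z,v)$. It consists of the functions $\Delta\cdot(v-V(z))$, where $V$ is the row of a basis at $s_0$. The graph of every row returned at $s_0$ is a wall. There is a similar family for the columns at a fixed $z_0$, and either family may be restricted to a segment.

In every case the logarithm of the length of the list is $(n+k)^{O(1)}$.

**Lemma B.** *Suppose $\varphi_g$ is not affine on a given segment of $Z\times S$ along which $s$, or $z$, is constant. Then $(n+k)^{O(1)}$ directives to block $g$ suffice to find an inner point of the segment lying on a wall of the boundary family.*

**Proof.** Let $s$ be constant, the other case being symmetric. It is enough to find an inner breakpoint of the convex function $\varphi_g$ on the segment. For at a point on no wall, an optimal basis stays optimal nearby, so that there is no breakpoint.

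Apply Lemma A to the reply family on the segment. Its list consists of lines in a plane. Mark the abscissae of their pairwise intersections. Starting from the whole segment, repeatedly split the current interval at the median of its inner marks, and keep a half on which $\varphi_g$ is not affine. This is tested by the values at the ends and the midpoint. If both halves are affine, the splitting point is a breakpoint.

Otherwise we reach an interval with no inner mark on which $\varphi_g$ is not affine. The supporting lines returned at its two ends meet strictly inside it, so one of them is not listed. Supply a point of that line which lies on no listed line, and start again.

There are at most $m+1$ such searches, each of $(n+k)^{O(1)}$ directives. The lemma follows.

## 4. A PROCESS IN PRIMAL AND DUAL DIRECTIONS WHOSE LENGTH IS BOUNDED INDEPENDENTLY OF THE COEFFICIENTS

**Theorem.** *Let every $\varphi_g$ be finite on $Z\times S$, and put $X=n+k+\log N$. For arbitrary real coefficients, and whichever optimal bases the blocks choose, masters with unrestricted computing power can deterministically reach $f=h$:*

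a) *in $X^{O(k)}$ rounds;*

b) *in $X^{O(k)}$ common rounds, if there are only joining activities or only joining constraints;*

c) *in $(2^nX)^{O(k)}$ common rounds in all cases.*

We shall use Meiser's theorem on point location [12], in the following form. For any $r$ affine functions on $\mathbb R^j$ there is a decision tree of depth $(j+1)^{O(1)}\log(r+1)$ whose nodes test signs of affine functions, and whose leaves determine the signs of all $r$ functions.

**Proof**

THE SET STILL IN DOUBT.

From the common rounds made so far, form

$$\Omega=\{(z,s)\in Z\times S\mid\max_iV^i(z)<\min_iU^i(s)\},$$

with $\Omega=Z\times S$ initially. This set is convex and can only shrink. By 0-(3), it is empty exactly when $f=h$.

A *section* is a product $Z'\times S'$ of intersections of $Z$ and $S$ with affine subspaces. To *clear* it is to make $\Omega'=\Omega\cap(Z'\times S')$ empty. A single point is cleared by one common round at that point. We show how to clear a section of dimension $j$, given a means of clearing those of lower dimension.

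Use affine coordinates in which $Z'$ and $S'$ have full dimension. The blocks keep the form 0-(2), with new coefficients. We maintain a *cell* $Z''\times S''$, a product of full-dimensional polytopes that contains $\Omega'$. Initially it is the whole section. Work on the section stops whenever $\Omega'$ becomes empty. Two operations are used.

**L. Location.** A list of hyperplanes is given, each in $z$ only or in $s$ only. Follow Meiser's tree for those in $z$. To answer a test with hyperplane $H$, clear $(Z'\cap H)\times S'$. The convex set $\Omega'$ then misses $H$, and so lies strictly on one side. Take that branch, and intersect $Z''$ with the corresponding closed half-space. Do likewise for $s$.

The cell keeps full dimension, since a point of $\Omega'$ satisfies all the added inequalities strictly. All interior points of the cell reach the same leaves. Hence *no listed hyperplane meets the interior of the cell*.

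**T. Trial.** Take interior points $z_0$ of $Z''$ and $s_0$ of $S''$. Make common rounds at $(z_0,s_0)$, at $(z_i,s_0)$ for every vertex $z_i$ of $Z''$, and at $(z_0,s_i)$ for every vertex $s_i$ of $S''$.

The trial shows whether the *slice* $\varphi_g(\cdot,s_0)$ is affine on $Z''$. This is so exactly when the row returned at $(z_0,s_0)$ is exact at every vertex. The same applies to the slice $\varphi_g(z_0,\cdot)$.

TWO AFFINE SLICES DETERMINE A BLOCK.

Call a function *biaffine* if it is affine in $z$ and in $s$ separately. We claim:

(1) *If both slices of $\varphi_g$ through an interior point are affine, then $\varphi_g$ is biaffine on the cell.*

Write $z_0=\sum\alpha_iz_i$ as a convex combination of all the vertices, with positive weights. Let $U_i$ be a column of the block at $(z_i,s_0)$. On $S''$,

$$\sum\alpha_iU_i(s)\ \ge\ \sum\alpha_i\varphi_g(z_i,s)\ \ge\ \varphi_g(z_0,s).$$

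The two outer expressions are affine in $s$. They agree at the interior point $s_0$, and hence throughout $S''$.

Equality on the left gives $\varphi_g(z_i,\cdot)=U_i$. Equality on the right shows that an affine support of $\varphi_g(\cdot,s)$ at $z_0$ is exact at every vertex, and hence on all of $Z''$. Together these prove (1).

THE FINAL TRIAL.

Suppose all the blocks, and therefore $\Phi$, are biaffine on the cell, and make a trial. Since $s_0$ is interior, the column of $\Phi$ obtained at $(z_i,s_0)$ equals $\Phi(z_i,\cdot)$ on $S''$. Similarly the row obtained at $(z_0,s_i)$ equals $\Phi(\cdot,s_i)$ on $Z''$. Thus on the cell

$$\min_iU^i(s)\le\Phi(z,s)\le\max_iV^i(z),$$

and the section is cleared. It remains to make all the blocks biaffine.

CASE a).

Keep for each block the list of Lemma A for its boundary family, and repeat the following steps.

1. Locate with respect to the lists of all the blocks.
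2. Make a trial. If all slices are affine, the section is cleared.
3. Each block with a non-affine slice has a vertex at which its central reply is not exact. Take the segment of that slice from this vertex through the centre, prolonged a little within the cell. The block is not affine on it, since otherwise the central reply would be exact along it. Apply Lemma B to all these blocks in parallel, and supply each point found to the list of its block.

The points found in step 3 are interior to the cell, so they lie on no listed hyperplane. By (1), a block that once passes the trial passes all later ones. By Lemma A it can fail at most $m$ times. There are thus at most $(n+k+1)^2+1$ repetitions.

CASE b).

We show how to make all the slices $\varphi_g(\cdot,s_0)$ affine by common rounds, for a fixed interior $s_0$ and without changing $S''$. Call this *straightening in $z$*.

Keep for each block the list for its reply family at $s_0$. Locate with respect to all hyperplanes $\{z\mid V(z)=V'(z)\}$, where the graphs of $V$ and $V'$ belong to the list of one block. Then make a trial with this $s_0$.

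If the slice of a block is not affine, its rows $V_0$ at $z_0$ and $V_i$ at some vertex $z_i$ satisfy

$$V_i(z_i)>V_0(z_i),\qquad V_i(z_0)\le V_0(z_0).$$

They therefore agree at an interior point of $Z''$, and their graphs cannot both be listed. Supply a point of an unlisted graph which lies on no listed hyperplane, and repeat.

An affine slice stays affine, so Lemma A again limits the repetitions to $(n+k+1)^2+1$. Straightening in $s$ is symmetric. With one kind of link, one straightening and the final trial clear the section.

CASE c).

Repeat $2^n$ times the following pair of steps. Choose an interior $s_0$ and straighten in $z$. Then choose an interior $z_0$ and straighten in $s$.

A *piece* of a block is a biaffine function that equals $\varphi_g$ on a nonempty open subset of the cell. Each basis is optimal on a product of polyhedra, where $\varphi_g$ is biaffine. Those products that meet the cell in full dimension cover it. A block thus has at most $2^n$ pieces, and is biaffine if it has only one. It suffices to show that a block which is not biaffine after the first step loses a piece in the second.

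For such a block, (1) shows that $\varphi_g(z_0,\cdot)$ is not affine on the old $S''$. On the new $S''$ it equals an affine function $U$. Choose $s_1$ in the old $S''$ with $\varphi_g(z_0,s_1)\ne U(s_1)$. Let $\ell$ be the piece of a full-dimensional product containing $(z_0,s_1)$. Concavity gives $\varphi_g(z_0,\cdot)\le\ell(z_0,\cdot)$.

Suppose $\ell$ still equals $\varphi_g$ on an open product $Z^*\times S^*$ in the new cell. Convexity then gives $\varphi_g(z_0,s)\ge\ell(z_0,s)$ for $s\in S^*$. So $\ell(z_0,\cdot)=U$ on $S^*$, and hence everywhere. This contradicts the choice of $s_1$. The piece $\ell$ is therefore lost.

THE NUMBER OF ROUNDS.

Let $T_j$ bound the rounds needed to clear a section of dimension at most $j$. Choose $\tau=X^{O(1)}$ in cases a) and b), and $\tau=2^nX^{O(1)}$ in case c). It can be chosen to bound each of the following, recursive calls excluded:

- the number of tests in all locations, plus $2k$;
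- the number of trials;
- the number of rounds spent on Lemma B.

Here $N$ enters only through the logarithm of the total length of the lists.

Each factor of the cell has at most $\tau$ facets, and so at most $\tau^j$ vertices. Hence

$$T_0=1,\qquad T_j\le\tau T_{j-1}+\tau(2\tau^j+1)+\tau.$$

This gives $T_k\le(4k+1)\tau^{k+1}$ and completes the proof.

## 5. THE NUMBER OF LINKS AT WHICH THE ADVANTAGE OF PARALLEL COMPUTERS IS LOST

Consider all programmes 0-(1) with finite block optima, at most $N$ blocks of size at most $n$, and at most $k$ links. Let $R(N,n,k)$ be the least number of rounds in which a deterministic method can always find the optimal value, sending one directive to each block in a round.

**Theorem.** *There is an absolute constant $c_0$ such that, whenever $n\ge c_0(k+\log N)^3$,*

$$\min\{N,\ n^{k/3}\}\ \le\ R(N,n,k)\ \le\ n^{c_0k}.$$

*Let $n=\lceil\log^4N\rceil$ and $N\to\infty$. Then $R=N^{o(1)}$ if and only if $k=o(\log N/\log\log N)$. Moreover $R\ge N$ for large $N$ as soon as $k\ge\log N/\log\log N$.*

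**Proof.** The upper bound is case a) of section 4.

For the lower bound apply case a) of section 2 with $W=1$, $\beta=\lceil n^{1/3}\rceil$ and $\min\{N,\beta^k\}$ blocks. The size of a block is $O(n^{1/3}(k+\log N)^2)$, which is at most $n$ if $c_0$ is large enough.

For $n=\lceil\log^4N\rceil$ and large $N$, these bounds apply to every $k\le\log N$, and $\log n=(4+o(1))\log\log N$. The remaining statements follow, since $R$ does not decrease with $k$.

## 6. CONCLUSIONS

With a fixed number of links and blocks of fixed size, the prospect described in [1] is realized as far as rounds are concerned. Common prices and quantities lead to the exact optimum in a number of rounds polylogarithmic in $N$, for all coefficients. With about $\log N/\log\log N$ links and blocks of size $\log^4N$, it may already be necessary to consult the blocks strictly one after another.

The lower bound concerns exact or extremely accurate solution, and uses long coefficients. It does not apply when blocks hand over their coefficients, or report quantities such as barrier gradients that depend upon inactive constraints. The upper bound counts rounds only, and the masters' lists may be exponentially long.

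Two questions are left open: the best constant in the exponent, and whether the factor $2^n$ is needed for common rounds when both kinds of link are present.

## APPENDIX

### THE CONSTRUCTION OF SECTION 2 FOR FOUR BLOCKS

Take $N=4$ and $\beta=e=2$. Locks 1 and 3 act on the first group of coordinates and lock 2 on the second. We have $\pi(1)=\pi(2)=0$ and $\pi(3)=2$.

| Block | Chain | $\varphi_g$ |
|---|---|---|
| 1 | empty | $-A_1$ |
| 2 | 1 | $\max(H_1,\ A_1-2A_2)$ |
| 3 | 2 | $\max(H_2,\ A_2-A_3)$ |
| 4 | 2, 3 | $\max(H_2,\ A_2+H_3,\ A_2+A_3+\chi\lambda_4)$ |

The last terms add up to $\chi\lambda_4$. Block 1 discloses $\sigma_1$, which opens block 2 and discloses $\sigma_2$, and so on. The position of lock 3 would betray $\sigma_1$, so block 4 keeps it behind lock 2. Block 4 needs no copy of lock 1, and it is this saving that keeps the blocks small.

## NOTES

[1] T. O. M. KRONSJÖ, Centralization and decentralization of decision making, *Revue française d'informatique et de recherche opérationnelle*, Vol. 2, No. 10, 1968, pp. 73–113. The method generalized there is due to D. Pigot.

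[2] J. R. BIRGE and F. V. LOUVEAUX, A multicut algorithm for two-stage stochastic linear programs, *European Journal of Operational Research*, Vol. 34, 1988.

[3] B. A. COX, *Decomposition of large scale linear programming problems containing both linking variables and constraints via accuracy certificates*, arXiv:2003.01562.

[4] P. KLEIN and N. E. YOUNG, *On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms*, arXiv:cs/0205046.

[5] A. NEMIROVSKI, On parallel complexity of nonsmooth convex optimization, *Journal of Complexity*, Vol. 10, 1994; S. BUBECK, Q. JIANG, Y. T. LEE, Y. LI and A. SIDFORD, *Complexity of highly parallel non-smooth convex optimization*, arXiv:1906.10655.

[6] D. DADUSH, L. A. VÉGH and G. ZAMBELLI, *On finding exact solutions of linear programs in the oracle model*, arXiv:2606.11820, Appendix A.

[7] N. MEGIDDO, Linear programming in linear time when the dimension is fixed, *Journal of the ACM*, Vol. 31, 1984.

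[8] J. CSLOVJECSEK, F. EISENBRAND, C. HUNKENSCHRÖDER, L. ROHWEDDER and R. WEISMANTEL, *Block-structured integer and linear programming in strongly polynomial and near linear time*, arXiv:2002.07745.

[9] A. BEN-TAL and A. NEMIROVSKI, On polyhedral approximations of the second-order cone, *Mathematics of Operations Research*, Vol. 26, 2001; D. YAROTSKY, Error bounds for approximations with deep ReLU networks, *Neural Networks*, Vol. 94, 2017.

[10] P. M. FENWICK, A new data structure for cumulative frequency tables, *Software: Practice and Experience*, Vol. 24, 1994.

[11] J. HEINTZ, Definability and fast quantifier elimination in algebraically closed fields, *Theoretical Computer Science*, Vol. 24, 1983.

[12] S. MEISER, Point location in arrangements of hyperplanes, *Information and Computation*, Vol. 106, 1993. For the statement in terms of decision trees see also D. M. KANE, S. LOVETT and S. MORAN, Generalized comparison trees for point-location problems, *ICALP*, 2018.
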